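# STRONG CONVERGENCE OF A MODIFIED MANN ALGORITHM WITHOUT INVERSE STRONG MONOTONICITY: AN EXACT CRITERION WITH AN APPLICATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sow's modified Mann algorithm finds a common solution of a variational inequality and a multivalued fixed point problem when the operator $A$ of the inequality is inverse strongly monotone. We show that the Mann parameter $\beta_n$ decides how far this assumption can be relaxed. For a Lipschitz monotone $A$ on a Hilbert space and nonincreasing outer weights, we give an inequality that yields strong convergence when $\beta<\liminf\beta_n\le\limsup\beta_n<1$. The inequality is also necessary if the fixed point mapping may leave the constraint set and may involve one additional real variable. For unconstrained affine problems with linear part $Q$ and constant step $\theta$, it says that $I-\theta Q$ has a unitary $\rho$-dilation with $\rho=1/(1-\beta)$. For unconstrained affine problems with small steps varying in $[a,b]$, it forces inverse strong monotonicity if $\beta/(1-\beta)<(a+b)^2/(4ab)$. This threshold is sharp: above it, and for small steps, the algorithm applies to the Lagrangians of smooth strongly convex problems with linear conic constraints.

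**Keywords.** Modified Mann algorithm; Monotone mappings; Multivalued quasi-nonexpansive mappings; Unitary $\rho$-dilations; Arrow–Hurwicz method.

## 1. INTRODUCTION

Let $H$ be a real Hilbert space, and let $K\subset H$ be nonempty, closed and convex, with metric projection $P_K$. A mapping $A$ is *monotone* if $\langle Ax-Ay,x-y\rangle\ge0$ on its domain. It is *$\alpha$-inverse strongly monotone*, where $\alpha>0$, if
$$\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2 .$$
We write $VI(K,A)$ for the set of points $p\in K$ such that
$$\langle Ap,u-p\rangle\ge0,\quad\forall u\in K.\tag{1.1}$$

Let $CB(D)$ be the family of nonempty closed bounded subsets of $D$, with Hausdorff metric $d_H$. For $T:K\to CB(H)$, put $F(T)=\{x\in K:x\in Tx\}$. The mapping $T$ is *quasi-nonexpansive* if $d_H(Tx,Tp)\le\|x-p\|$ for $x\in K$ and $p\in F(T)$. We call $I-T$ *demiclosed at the origin* if $z_n\rightharpoonup z$ and $d(z_n,Tz_n)\to0$ imply $z\in Tz$.

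Takahashi and Toyoda [11] combined a projection step with a Mann step to approximate a point of $F(T)\cap VI(K,A)$ weakly, for single-valued nonexpansive $T$. Shrinking the iterates towards the origin is a known way of making Mann's method converge in norm; see [3]. Sow [9] used both devices in the algorithm
$$\begin{cases}z_n=P_K(I-\theta_nA)x_n,\\ y_n=\beta_nz_n+(1-\beta_n)v_n,\quad v_n\in Tz_n,\\ x_{n+1}=\alpha_n\lambda_nx_n+(1-\alpha_n)y_n,\end{cases}\tag{1.2}$$
where $\alpha_n,\beta_n,\lambda_n\in(0,1)$.

**Theorem 1.1** (Sow [9]). *Suppose that $K$ is a cone, $x_0\in K$, and $A:K\to H$ is $\alpha$-inverse strongly monotone. Let $T:K\to CB(K)$ be quasi-nonexpansive, with $I-T$ demiclosed at the origin, $G:=F(T)\cap VI(K,A)\ne\emptyset$, and $Tp=\{p\}$ for $p\in G$. If $\alpha_n\to0$, $\liminf\beta_n(1-\beta_n)>0$, $\theta_n\in[a,b]\subset(0,\min\{1,2\alpha\})$, $\lambda_n\to1$ and $\sum(1-\lambda_n)\alpha_n=\infty$, then $x_n\to P_G(0)$.*

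The assumption on $A$ excludes the saddle point operators of constrained optimization. The usual remedy is to change the algorithm, by an extragradient step [6, 12] or a reflected step [7]. The composition rules for conically averaged mappings [5] do not help, since conical averagedness of $I-\theta A$ is again inverse strong monotonicity. In the absence of $T$, the plain forward step is known to converge for some saddle point operators [4, 13]. These results do not say whether convergence survives an arbitrary quasi-nonexpansive step. Note also that the size of $\beta_n$ plays no role in Theorem 1.1. This suggests the following question.

**Question.** For which monotone mappings $A$ does (1.2) converge for every $T$ as in Theorem 1.1, and does the answer depend on $\beta_n$?

We answer it for Lipschitz monotone $A:H\to H$ and nonincreasing $\{\alpha_n\}$, allowing $T$ to take values in $CB(H)$. We introduce conditions $(S_\beta)$, $0\le\beta<1$, which become weaker as $\beta$ grows. Theorem 1.1 belongs to the case $\beta=0$.

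- Condition $(S_\beta)$ gives strong convergence when $\beta<\liminf\beta_n\le\limsup\beta_n<1$. It is necessary as well, once a real coordinate on which $A$ does not act is adjoined (Theorems 3.3 and 3.5).
- For $K=H$, affine $A$ and a constant step, the conditions $(S_\beta)$ are exactly the operator classes $\mathcal C_\rho$ of Sz.-Nagy and Foiaş, with $\rho=1/(1-\beta)$ (Theorem 3.7). For matrices and small steps, we compute the critical value of $\beta$ (Corollary 3.8).
- For $K=H$, affine $A$ and small steps in $[a,\tau a]$, inverse strong monotonicity cannot be relaxed if $\beta$ is less than
$$\beta_\tau:=\frac{(1+\tau)^2}{(1+\tau)^2+4\tau}\ge\frac12\tag{1.3}$$
(Theorem 3.9). For $\beta>\beta_\tau$ and small steps, the algorithm converges for a class of nonlinear saddle point operators on cones (Theorem 4.3).

Condition $(S_\beta)$ is a gain bound of the kind used in the small-gain theorem [16], and Lemma 3.2 is Willems' construction of a storage function [14]. Converse small-gain theorems such as [8] use perturbations with memory. Here the perturbation must be one fixed mapping $T$, and the additional coordinate takes the place of memory. To our knowledge, the criterion for (1.2), its connection with $\rho$-dilations and the threshold (1.3) are new.

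## 2. PRELIMINARIES

From now on, $A:H\to H$ is monotone and Lipschitz continuous, $VI(K,A)\ne\emptyset$, and $0<a\le b$. We put $M_\theta=P_K(I-\theta A)$. For $\theta>0$, the fixed point set of $M_\theta$ is $VI(K,A)$. We often use the identity
$$\|tx+(1-t)y\|^2=t\|x\|^2+(1-t)\|y\|^2-t(1-t)\|x-y\|^2.\tag{2.1}$$

We call $T:K\to CB(H)$ *admissible* if it is quasi-nonexpansive, $I-T$ is demiclosed at the origin, $G:=F(T)\cap VI(K,A)\neq\emptyset$, and $Tp=\{p\}$ for $p\in G$. In this case,
$$\|v-p\|\le\|z-p\|,\quad\forall z\in K,\ v\in Tz,\ p\in G.\tag{2.2}$$
For $\beta\in[0,1)$, we call the parameters in (1.2) *$\beta$-admissible* if

(i) $\{\alpha_n\}$ is nonincreasing and $\alpha_n\to0$;

(ii) $\beta<\liminf\beta_n\le\limsup\beta_n<1$ and $\theta_n\in[a,b]$;

(iii) $\lambda_n\to1$ and $\sum(1-\lambda_n)\alpha_n=\infty$.

**Lemma 2.1** (Xu [15]). *Let $s_n\ge0$ and $s_{n+1}\le(1-c_n)s_n+c_n\sigma_n$, where $c_n\in(0,1)$, $\sum c_n=\infty$ and $\limsup\sigma_n\le0$. Then $s_n\to0$.*

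The next facts are standard.

**Lemma 2.2.** *If $\theta_n\in[a,b]$, $x_n\rightharpoonup\bar x$ and $x_n-M_{\theta_n}x_n\to0$, then $\bar x\in VI(K,A)$. If $T$ is admissible, then $G$ is closed and convex.*

*Proof.* By Minty's lemma [2], $VI(K,A)$ is the closed convex set of all $x\in K$ with $\langle Au,u-x\rangle\ge0$ for every $u\in K$. Put $z_n=M_{\theta_n}x_n$, so that $z_n\rightharpoonup\bar x\in K$. For $u\in K$, monotonicity and the projection inequality give
$$\langle Au,u-z_n\rangle\ge\langle Az_n,u-z_n\rangle\ge\big\langle Az_n-Ax_n+\theta_n^{-1}(x_n-z_n),u-z_n\big\rangle\to0 .$$
Hence $\bar x\in VI(K,A)$.

Let $x$ be a limit of points of $G$, or a convex combination of two such points. Then $x\in VI(K,A)$, and (2.2) forces $v=x$ for each $v\in Tx$. Thus $x\in G$. □

A bounded operator $M$ on a complex Hilbert space belongs to $\mathcal C_\rho$ if it has a *unitary $\rho$-dilation*. This means that $M^nh=\rho PU^nh$ for all $h$ and all $n\ge1$, where $U$ is unitary on a larger space and $P$ is the orthogonal projection onto the original space. In particular, $\|M^n\|\le\rho$. The class $\mathcal C_1$ consists of the contractions, and $\mathcal C_2$ of the operators with numerical radius at most one.

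**Lemma 2.3** ([10, Theorem I.11.1]). *Let $\beta\in[0,1)$ and $\rho=1/(1-\beta)$. Then $M\in\mathcal C_\rho$ if and only if*
$$(1-\beta)\|\zeta Mh\|\le\|h-\beta\zeta Mh\|\quad\text{for all }h\text{ and all }|\zeta|\le1.\tag{2.3}$$

After squaring, (2.3) is the usual inequality $(2/\rho-1)\|\zeta Mh\|^2+(2-2/\rho)\operatorname{Re}\langle\zeta Mh,h\rangle\le\|h\|^2$.

## 3. MAIN RESULTS

Throughout, $\beta\in[0,1)$ and $\kappa=\beta/(1-\beta)$.

**Definition 3.1.** The mapping $A$ satisfies *condition $(S_\beta)$ on $[a,b]$* if, for all $p\in VI(K,A)$, $m\ge1$, $v_0,\dots,v_{m-1}\in H$ and $\theta_0,\dots,\theta_{m-1}\in[a,b]$, the points
$$u_0=p,\qquad u_{i+1}=\beta M_{\theta_i}u_i+(1-\beta)v_i$$
satisfy
$$\sum_{i=0}^{m-1}\|M_{\theta_i}u_i-p\|^2\le\sum_{i=0}^{m-1}\|v_i-p\|^2 .$$

For fixed $p\in VI(K,A)$, define
$$\ell_\theta(x,y)=\|y-p\|^2+\kappa\|y-M_\theta x\|^2-\|M_\theta x-p\|^2 .$$
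By (2.1),
$$\ell_\theta(x,y)=(1-\beta)\big(\|v-p\|^2-\|M_\theta x-p\|^2\big)\quad\text{if } y=\beta M_\theta x+(1-\beta)v.\tag{3.1}$$
A *chain* is a finite sequence $u_0=p,u_1,\dots,u_m$ in $H$, together with steps $\theta_i\in[a,b]$. Its *cost* is $\sum_{i<m}\ell_{\theta_i}(u_i,u_{i+1})$. By (3.1), condition $(S_\beta)$ says that no chain has negative cost. In particular, it becomes weaker as $\beta$ increases.

**Lemma 3.2.** *Condition $(S_\beta)$ holds on $[a,b]$ if and only if, for each $p\in VI(K,A)$, there is $E:H\to[0,\infty)$ with $E(p)=0$ and*
$$E(y)\le E(x)+\ell_\theta(x,y),\quad\forall x,y\in H,\ \theta\in[a,b].\tag{3.2}$$
*Every such $E$ satisfies*
$$(1-\beta)\|M_\theta x-p\|^2\le E(x)\le(1+\kappa)\|x-p\|^2,\quad\forall x\in H,\ \theta\in[a,b].\tag{3.3}$$

*Proof.* Under $(S_\beta)$, let $E(y)$ be the infimum of the costs of the chains ending at $y$. It has the required properties. Conversely, summing (3.2) along a chain shows that its cost is nonnegative.

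The upper bound in (3.3) follows from (3.2) applied to the pair $(p,x)$. For the lower bound, take $y=\beta M_\theta x+(1-\beta)p$, and use (3.1) and $E(y)\ge0$. □

**Theorem 3.3.** *Suppose that $A$ satisfies $(S_\beta)$ on $[a,b]$. Let $T$ be admissible and let the parameters be $\beta$-admissible. Then, for every $x_0\in H$ and every choice of $v_n\in Tz_n$, the sequences $\{x_n\}$ and $\{z_n\}$ in (1.2) converge strongly to $P_G(0)$.*

*Proof.* Let $p=P_G(0)$, and let $E$ be given by Lemma 3.2. Put
$$d_n=\|x_n-p\|^2,\quad\varepsilon_n=(1-\lambda_n)\alpha_n,\quad\gamma_n=\frac{\varepsilon_n}{1-\alpha_n},\quad t_n=\frac{\alpha_n}{1-\alpha_n}.$$
All inequalities below are asserted for large $n$. By (ii), there is $\eta>0$ with $\beta_n/(1-\beta_n)\ge\kappa+2\eta$. Since $y_n-z_n=(1-\beta_n)(v_n-z_n)$, we get from (2.1) and (2.2) that
$$\|y_n-p\|^2\le\|z_n-p\|^2-(\kappa+2\eta)\|y_n-z_n\|^2.\tag{3.4}$$

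**Step 1.** We estimate the cost of one iteration. Write
$$x_{n+1}-p=\big[\alpha_n(x_n-p)+(1-\alpha_n)(y_n-p)\big]-\varepsilon_nx_n .$$
Expanding the square by (2.1) and dividing by $1-\alpha_n$, we obtain
$$\begin{aligned}d_{n+1}+t_n(d_{n+1}-d_n)={}&\|y_n-p\|^2-\alpha_n\|x_n-y_n\|^2-2\gamma_n\langle x_n,x_n-p\rangle\\&+2\varepsilon_n\langle x_n,x_n-y_n\rangle+\gamma_n\varepsilon_n\|x_n\|^2.\end{aligned}\tag{3.5}$$
Also $x_{n+1}-z_n=(y_n-z_n)+\alpha_n(x_n-y_n)-\varepsilon_nx_n$. With $\Gamma=2\kappa(1+\kappa/\eta)$, Young's inequality gives
$$\kappa\|x_{n+1}-z_n\|^2\le(\kappa+\eta)\|y_n-z_n\|^2+\Gamma\alpha_n^2\|x_n-y_n\|^2+\Gamma\varepsilon_n^2\|x_n\|^2$$
and
$$2\varepsilon_n\langle x_n,x_n-y_n\rangle\le\tfrac14\alpha_n\|x_n-y_n\|^2+4\varepsilon_n(1-\lambda_n)\|x_n\|^2 .$$
Put $e_n=(\Gamma+1)\varepsilon_n+4(1-\lambda_n)$, so that $e_n\to0$. Combining these estimates with (3.4), (3.5), $\Gamma\alpha_n\le1/4$ and $\varepsilon_n\le\gamma_n$, we find
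$$\begin{aligned}\ell_{\theta_n}(x_n,x_{n+1})+t_n(d_{n+1}-d_n)\le{}&-\eta\|y_n-z_n\|^2-\tfrac12\alpha_n\|x_n-y_n\|^2\\&-2\gamma_n\langle x_n,x_n-p\rangle+\gamma_ne_n\|x_n\|^2 .\end{aligned}$$
Now $\langle x_n,x_n-p\rangle=d_n-\langle p,p-x_n\rangle$, $\|x_n\|^2\le2d_n+2\|p\|^2$ and $e_n\le1/4$. Therefore
$$\ell_{\theta_n}(x_n,x_{n+1})+t_n(d_{n+1}-d_n)\le\gamma_n(\sigma_n-d_n),\tag{3.6}$$
where
$$\sigma_n=2\langle p,p-x_n\rangle-\frac{d_n}2+2e_n\|p\|^2-\frac{\eta}{\gamma_n}\|y_n-z_n\|^2-\frac{\alpha_n}{2\gamma_n}\|x_n-y_n\|^2 .$$

**Step 2.** We show that $\limsup\sigma_n\le0$. Otherwise, $\sigma_n\ge c>0$ along a subsequence. Because of the term $-d_n/2$, the points $x_n$ are bounded along it. So are the last two terms of $\sigma_n$. Since
$$\gamma_n\to0\quad\text{and}\quad\frac{\alpha_n}{\gamma_n}=\frac{1-\alpha_n}{1-\lambda_n}\to\infty,$$
we have $y_n-z_n\to0$ and $x_n-y_n\to0$ along this subsequence.

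We may assume that it converges weakly to some $\bar x$. By Lemma 2.2, $\bar x\in VI(K,A)$. Moreover, $z_n\rightharpoonup\bar x$ and $d(z_n,Tz_n)\le\|y_n-z_n\|/(1-\beta_n)\to0$, so $\bar x\in F(T)$. Hence $c\le2\langle p,p-\bar x\rangle\le0$, because $p=P_G(0)$. This is a contradiction.

**Step 3.** Put $\Phi_n=E(x_n)+t_nd_n$. By (3.3), $0\le\Phi_n\le(2+\kappa)d_n$. Since $t_{n+1}\le t_n$, inequalities (3.2) and (3.6) yield
$$\Phi_{n+1}\le\Phi_n+\gamma_n(\sigma_n-d_n)\le\Big(1-\frac{\gamma_n}{2+\kappa}\Big)\Phi_n+\gamma_n\sigma_n .$$
By Lemma 2.1, $\Phi_n\to0$. Then $z_n\to p$ by (3.3), and $y_n\to p$ by (3.4). Finally,
$$\|x_{n+1}-p\|\le\alpha_n\|x_n-p\|+\|y_n-p\|+\varepsilon_n\|p\|\le\tfrac12\|x_n-p\|+o(1),$$
so $x_n\to p$. □

**Remark 3.4.** By Lemma 3.2, $(S_0)$ means that $\|M_\theta x-p\|\le\|x-p\|$ for all $x\in H$, $p\in VI(K,A)$ and $\theta\in[a,b]$. This holds if $A$ is $\alpha$-inverse strongly monotone and $b\le2\alpha$. Under $(S_0)$, (3.6) gives $d_{n+1}\le(1-\varepsilon_n)d_n+\varepsilon_n\sigma_n$ directly, so $\{\alpha_n\}$ need not be monotone. An $\alpha$-inverse strongly monotone mapping on $K$ extends to $H$, by Kirszbraun's theorem applied to $I-2\alpha A$. Thus Theorem 1.1 is recovered.

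For the converse, we adjoin one coordinate. Put
$$\hat H=H\times\mathbb R,\qquad\hat K=K\times\mathbb R,\qquad\hat A(x,r)=(Ax,0).$$
The corresponding projection step is $\hat M_\theta(x,r)=(M_\theta x,r)$.

**Theorem 3.5.** *The following statements are equivalent.*

(a) *$A$ satisfies $(S_\beta)$ on $[a,b]$.*

(b) *For every admissible $T:\hat K\to CB(\hat H)$ and all $\beta$-admissible parameters, every sequence $\{x_n\}$ generated by (1.2) for $(\hat K,\hat A)$ converges strongly to $P_G(0)$.*

*If (a) fails, then (b) fails with constant $\beta_n$ and with a multivalued contraction $T$ whose values are closed balls.*

*Proof.* Assume (a). If $E$ is the function of Lemma 3.2 at $p$, then $E(x)+(r-r_0)^2$ is such a function for $\hat A$ at $(p,r_0)$. Hence (b) follows from Theorem 3.3.

Suppose now that some chain starting at $p\in VI(K,A)$ has negative cost. Its cost remains negative if $\beta$ is replaced by a slightly larger $\beta'<1$. For the rest of the proof, costs are computed with $\beta'$ and $\kappa'=\beta'/(1-\beta')$. Put $\hat p=(p,0)$.

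We claim that there are $\hat u_n\in\hat H$, $\theta_n\in[a,b]$, $q_0\in[0,1)$ and $\Gamma>0$ such that the points defined by
$$\hat z_n=\hat M_{\theta_n}\hat u_n,\qquad\hat u_{n+1}=\beta'\hat z_n+(1-\beta')\hat v_n$$
satisfy, for all $n\ge0$,
$$\|\hat v_n-\hat p\|\le q_0\|\hat z_n-\hat p\|,\qquad1+\|\hat u_n\|+\|\hat u_{n+1}\|\le\Gamma\|\hat z_n-\hat p\|.\tag{3.7}$$

**Case 1.** Some chain with $u_m=p$ has negative cost, say $-mg$ with $g>0$. Extend it periodically, and write $\ell_i=\ell_{\theta_i}(u_i,u_{i+1})$. The sequence defined by $h_0=0$ and $h_{i+1}=h_i-\ell_i-g$ is periodic. For large $R$, put
$$r_i=\sqrt{R+h_i},\qquad\hat u_i=(u_i,r_i).$$
The cost in $\hat H$ of the step from $\hat u_i$ to $\hat u_{i+1}$ is
$$\ell_i+r_{i+1}^2-r_i^2+\kappa'(r_{i+1}-r_i)^2=-g+\kappa'(r_{i+1}-r_i)^2 .$$
For $R$ large enough, this is negative for every $i$. Then (3.1) gives $\|\hat v_i-\hat p\|<\|\hat z_i-\hat p\|$, and (3.7) follows by periodicity.

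**Case 2.** Every chain ending at $p$ has nonnegative cost. Take a chain $u_0,\dots,u_m$ of cost $-g<0$. Continue it by $\theta_i=a$ and $u_{i+1}=\beta'M_au_i+(1-\beta')p$ for $i\ge m$, and put $s_i=\|M_au_i-p\|^2$.

The step from $u_i$ to $u_{i+1}$ costs $-(1-\beta')s_i$, whereas a step from $u_i$ to $p$ costs $(\kappa'-1)s_i$. Closing the chain at $u_i$ therefore shows that
$$(\kappa'-1)s_i\ge g+(1-\beta')s_{i-1},\quad\forall i>m .$$
Since $\|u_{i+1}-p\|^2=\beta'^2s_i$ for $i\ge m$, the points $\hat u_n=(u_{m+1+n},0)$, with steps equal to $a$, satisfy (3.7) with $q_0=0$. This proves the claim.

Let $q=(1+q_0)/2$, and define
$$Tz=\{v\in\hat H:\|v-\hat p\|\le q\|z-\hat p\|\},\quad z\in\hat K .$$
This is a $q$-contraction for $d_H$, with $T\hat p=\{\hat p\}$ and $d(z,Tz)=(1-q)\|z-\hat p\|$. Hence $T$ is admissible and $G=\{\hat p\}$.

Take $\beta_n=\beta'$, and take any $\{\alpha_n\}$, $\{\lambda_n\}$ satisfying (i) and (iii) with
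$$\frac{\Gamma\alpha_0}{(1-\alpha_0)(1-\beta')}\le q-q_0 .$$
By (3.7),
$$v_n:=\hat v_n+\frac{\alpha_n(\hat u_{n+1}-\lambda_n\hat u_n)}{(1-\alpha_n)(1-\beta')}\in T\hat z_n .$$
With these selections and $x_0=\hat u_0$, substitution in (1.2) gives $x_n=\hat u_n$ and $z_n=\hat z_n$ for all $n$. Now $\|z_n-\hat p\|\ge1/\Gamma$, and the mappings $\hat M_\theta$, $\theta\in[a,b]$, are uniformly Lipschitz and fix $\hat p$. Hence $\inf_n\|x_n-\hat p\|>0$, and (b) fails. □

**Remark 3.6.** If $K=H$, the mapping $T$ above is a self-mapping, as in Theorem 1.1. For other $K$, its values may leave $\hat K$.

We do not assert necessity without the additional coordinate in general. However, that coordinate is already present if $K=H$ and $Ax=Qx-c$, where $Q$ is linear with a nontrivial kernel. Indeed, if $Qe=0$, then $\langle Q(x+te),x+te\rangle\ge0$ for all $t$ gives $\langle Qx,e\rangle=0$. Also $c$ lies in the range of $Q$, because a solution exists. So $A$ is obtained from its restriction to $e^\perp$ by adjoining a coordinate. In this case, $(S_\beta)$ is necessary and sufficient for the original problem.

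We next identify the criterion for affine mappings. Real operators are identified with their complexifications.

**Theorem 3.7.** *Let $K=H$, $a=b=\theta$ and $Ax=Qx-c$, where $Q$ is bounded, linear and monotone. Then $A$ satisfies $(S_\beta)$ if and only if*
$$I-\theta Q\in\mathcal C_\rho,\qquad\rho=\frac1{1-\beta}.$$
*In particular, $(S_{1/2})$ holds if and only if the numerical radius of $I-\theta Q$ is at most one.*

*Proof.* Put $M=I-\theta Q$. Since $M_\theta x-p=M(x-p)$, we may take $p=0$ in Definition 3.1.

Let $M\in\mathcal C_\rho$. Given $v_0,\dots,v_{m-1}$, put $v_i=0$ for $i\ge m$ and continue the recursion for $u_i$. Since $\|M^n\|\le\rho$ and $\beta<1$, the points $u_i$ decay geometrically. The series $U(\zeta)=\sum u_i\zeta^i$ and $V(\zeta)=\sum v_i\zeta^i$ satisfy
$$U(\zeta)-\beta\zeta MU(\zeta)=(1-\beta)\zeta V(\zeta),\quad|\zeta|=1 .$$
By (2.3), $\|MU(\zeta)\|\le\|V(\zeta)\|$ on the circle. Parseval's identity gives $\sum\|Mu_i\|^2\le\sum\|v_i\|^2$, and $(S_\beta)$ follows.

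Conversely, assume $(S_\beta)$. Adding the inequalities for real and imaginary parts, we see that it also holds for complex chains. Let $0<|\zeta|<1$, $u_0=0$ and $u_i=\zeta^{-i}h$ for $i\ge1$. By (3.1), the cost of step $i\ge1$ is
$$\frac{|\zeta|^{-2(i+1)}}{1-\beta}\Big(\|h-\beta\zeta Mh\|^2-(1-\beta)^2\|\zeta Mh\|^2\Big).$$
If the bracket were negative, long chains would have negative cost. Hence (2.3) holds for $0<|\zeta|<1$, and by continuity for $|\zeta|\le1$. □

**Corollary 3.8.** *In Theorem 3.7, let $H=\mathbb R^d$, and suppose that $A$ is not inverse strongly monotone. Put*
$$\chi=\max\Big\{\frac{|\langle Qh,h\rangle|}{\|Qh\|\,\|h\|}:h\in\mathbb C^d,\ (Q+Q^*)h=0,\ Qh\ne0\Big\},\qquad\beta^*=\frac1{2-\chi^2}\in\big[\tfrac12,1\big].$$
*For all sufficiently small constant steps, $(S_\beta)$ holds if $\beta>\beta^*$ and fails if $\beta<\beta^*$. Moreover, $\beta^*=1$ if and only if $Q$ has a nonzero purely imaginary eigenvalue.*

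*Proof.* By Remark 3.6, $\ker Q$ reduces $Q$. Removing it changes neither $\chi$ nor membership of $M=I-\theta Q$ in $\mathcal C_\rho$. So we may assume that $Q$ is invertible. Then $Q+Q^*$ is singular, since otherwise $A$ would be inverse strongly monotone. Thus $\chi$ is well defined. The last assertion is the equality case of the Cauchy–Schwarz inequality.

For a unit vector $h$, write $\langle Qh,h\rangle=\phi+i\psi$. Then $\phi\ge0$, with equality exactly when $(Q+Q^*)h=0$. Inequality (2.3) holds for this $h$ and all $|\zeta|=1$ if and only if
$$\Delta(h):=1+(2\beta-1)\|Mh\|^2-2\beta|\langle Mh,h\rangle|\ge0 .$$
Uniformly in $h$,
$$\Delta(h)=2(1-\beta)\theta\phi+\theta^2\big((2\beta-1)\|Qh\|^2-\beta\psi^2\big)+O(\theta^3).$$
If $\beta<\beta^*$, a vector attaining $\chi$ gives $\Delta(h)<0$ for small $\theta$.

If $\beta>\beta^*$, the coefficient of $\theta^2$ is positive on the compact set $\{\phi=0\}$. It is therefore bounded away from zero on a neighborhood of this set, while $\phi$ is bounded away from zero outside that neighborhood. So $\Delta\ge0$ for small $\theta$.

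In this case $\chi<1$, so the eigenvalues of $Q$ have positive real parts, and $M$ has spectral radius less than one for small $\theta$. The function $\zeta M(I-\beta\zeta M)^{-1}$ is then holomorphic near the closed unit disc, and its norm on the circle is at most $1/(1-\beta)$. The maximum principle gives (2.3). □

The next theorem gives ranges of $\beta$ in which inverse strong monotonicity, at least relative to the solutions, is indispensable. Note that $\beta<\beta_\tau$ means $4\tau\kappa<(1+\tau)^2$.

**Theorem 3.9.** *Let $K=H$.*

(a) *If $\beta<1/2$ and $A$ satisfies $(S_\beta)$ on $[a,b]$, then*
$$\langle Ax,x-p\rangle\ge\tfrac12(1-\kappa)b\|Ax\|^2,\quad\forall x\in H,\ p\in VI(H,A).$$

(b) *Let $\tau\ge1$ and $\beta<\beta_\tau$. If $A$ is affine and not inverse strongly monotone, then $(S_\beta)$ fails on $[a,\tau a]$ for all sufficiently small $a$.*

*Proof.* Since $K=H$,
$$\ell_\theta(x,y)=\|y-p\|^2-\|x-p\|^2+2\theta\langle Ax,x-p\rangle-\theta^2\|Ax\|^2+\kappa\|y-x+\theta Ax\|^2.\tag{3.8}$$
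By (3.2), $\ell_b(x,x)\ge0$, which is (a).

For (b), translate so that $p=0$ and $A=Q$ is linear. Put $L=\|Q\|$, $b=\tau a$ and $\bar\theta=2ab/(a+b)\in[a,b]$. Suppose that $(S_\beta)$ holds on $[a,b]$. Define
$$\xi_0=0,\qquad\theta_i=\begin{cases}b,&\xi_i\ge0,\\a,&\xi_i<0,\end{cases}\qquad\xi_{i+1}=\xi_i+\bar\theta-\theta_i .$$
By induction, $|\xi_i|\le b$. Hence the averages of $\theta_i$ tend to $\bar\theta$. Since $\theta_i^2=(a+b)\theta_i-ab$, the averages of $\theta_i^2$ tend to $ab$.

Take any $x$ such that $g:=Qx$ has norm one, and put $u_i=x+\xi_ig$. Since $\langle Q\,\cdot,\cdot\rangle$ is a nonnegative quadratic form,
$$\langle Qu_i,u_i\rangle\le2\langle Qx,x\rangle+2b^2L .$$
Also
$$\|Qu_i\|^2\ge1-2bL,\qquad\|u_{i+1}-u_i+\theta_iQu_i\|=\|\bar\theta g+\theta_i\xi_iQg\|\le\bar\theta+b^2L .$$
By (3.2), $\sum_{i<n}\ell_{\theta_i}(u_i,u_{i+1})\ge-E(x)$. Divide by $n$, use (3.8), and let $n\to\infty$. Since $\{u_i\}$ is bounded, we obtain
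$$\begin{aligned}0&\le4b\langle Qx,x\rangle+4b^3L-ab(1-2bL)+\kappa(\bar\theta+b^2L)^2\\&=4b\langle Qx,x\rangle-ab\Big(1-\frac{4\tau\kappa}{(1+\tau)^2}\Big)+O(a^3).\end{aligned}$$
The error term depends only on $a,\tau,\kappa$ and $L$. If $a$ is small, it follows that $\langle Qx,x\rangle$ has a positive lower bound on $\{x:\|Qx\|=1\}$. By homogeneity, $Q$ is inverse strongly monotone, a contradiction. □

## 4. THE APPLICATION

We now treat constrained minimization together with a fixed point constraint on the primal-dual pair. Let $H_1$ and $H_2$ be real Hilbert spaces. Let $f:H_1\to\mathbb R$ be $\mu$-strongly convex, with $\mu>0$ and an $L$-Lipschitz gradient. Let $B:H_1\to H_2$ be bounded and linear, let $c\in H_2$, and let $C\subset H_2$ be a closed convex cone with polar $C^\circ$.

**Problem 4.1.** Find a Karush–Kuhn–Tucker pair of the problem
$$\min f(u)\quad\text{subject to}\quad Bu-c\in C^\circ .$$
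That is, find $(u,w)\in H_1\times C$ with $\nabla f(u)+B^*w=0$, $Bu-c\in C^\circ$ and $\langle w,Bu-c\rangle=0$.

We assume that such a pair exists. These pairs form the set $VI(K,A)$, where
$$K=H_1\times C,\qquad A(u,w)=\big(\nabla f(u)+B^*w,\ c-Bu\big).$$
The set $K$ is a cone, and $A$ is monotone and Lipschitz continuous. If $B\ne0$, then $A$ is not inverse strongly monotone, as one sees by varying $w$ alone. The mapping $M_\theta$ is the Arrow–Hurwicz step [1].

**Problem 4.2.** Given $T:K\to CB(H_1\times H_2)$, find $x\in K$ with $x\in Tx$.

**Theorem 4.3.** *Let $\tau\ge1$ and $\beta_\tau<\beta<1$. There is $a_0>0$, depending only on $\beta,\tau,\mu,L$ and $\|B\|$, with the following property. If $a\le a_0$, $b=\tau a$, $T$ is admissible and the parameters are $\beta$-admissible, then (1.2) converges strongly to the common solution of Problems 4.1 and 4.2 of minimum norm.*

*For every $\beta<\beta_\tau$, this statement is false, already for a quadratic problem with $K=\mathbb R^3$.*

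*Proof.* By Theorem 3.3 and Lemma 3.2, it suffices to construct $E$ at each $p=(u^*,w^*)\in VI(K,A)$. Write $x-p=(u,w)$ and define
$$E(x)=\|x-p\|^2+(a+b)\langle Bu,w\rangle .$$
Then $E(p)=0$, and $E\ge0$ if $(a+b)\|B\|\le2$.

Put $g=\nabla f(u^*+u)-\nabla f(u^*)$ and $k=B^*w$. For $\theta\in[a,b]$, write
$$M_\theta x-p=\big(u-\theta(g+k),\ w+r\big),$$
which defines $r$. Since $M_\theta p=p$ and $P_C$ is firmly nonexpansive, we have $\|w+r\|^2\le\langle w+r,w+\theta Bu\rangle$. Consequently,
$$\|w\|^2-\|w+r\|^2\ge\|r\|^2-2\theta\langle w+r,Bu\rangle .$$
Together with $\langle g,u\rangle\ge\mu\|u\|^2$, this gives
$$\|x-p\|^2-\|M_\theta x-p\|^2\ge2\theta\mu\|u\|^2-\theta^2\|g+k\|^2+\|r\|^2-2\theta\langle r,Bu\rangle.\tag{4.1}$$

Let $y=M_\theta x+(\delta,\delta')$ be arbitrary, and write $y-p=(u',w')$. Then
$$\langle Bu',w'\rangle-\langle Bu,w\rangle=\langle\delta-\theta(g+k),k\rangle+\langle Bu',r+\delta'\rangle .$$
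By (4.1), it follows that $E(x)+\ell_\theta(x,y)-E(y)\ge\Pi+R$, where
$$\begin{aligned}\Pi&=2\theta\mu\|u\|^2+\|r\|^2+\kappa\|\delta'\|^2+\Big[\kappa\|\delta\|^2-(a+b)\langle\delta,k\rangle+\theta(a+b-\theta)\|k\|^2\Big],\\R&=-\theta^2\|g\|^2+\theta(a+b-2\theta)\langle g,k\rangle-2\theta\langle r,Bu\rangle-(a+b)\langle Bu',r+\delta'\rangle .\end{aligned}$$
Since $\theta(a+b-\theta)\ge ab$, the bracket is at least
$$\kappa\|\delta\|^2-(1+\tau)\|\delta\|\,\|ak\|+\tau\|ak\|^2 .$$
This quadratic form is positive definite, because $\beta>\beta_\tau$ means $4\tau\kappa>(1+\tau)^2$. Hence $\Pi\ge c_0Z^2$, where
$$Z^2=a\|u\|^2+\|ak\|^2+\|r\|^2+\|\delta\|^2+\|\delta'\|^2$$
and $c_0>0$ depends only on $\beta,\tau$ and $\mu$. For $a\le1$,
$$a\|u\|\le\sqrt a\,Z,\qquad a\|g\|\le L\sqrt a\,Z,\qquad a\|u'\|\le\big(2+\tau(L+1)\big)\sqrt a\,Z .$$
Thus $|R|\le c_1\sqrt a\,Z^2$, where $c_1>0$ depends only on $\tau,L$ and $\|B\|$. Inequality (3.2) therefore holds as soon as $a\le\min\{1,(c_0/c_1)^2\}$. This proves the first assertion.

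For the second, take $H_1=\mathbb R$, $H_2=C=\mathbb R^2$, $f(u)=u^2/2$, $Bu=(u,0)$ and $c=0$. Then
$$A(u,w_1,w_2)=(u+w_1,\,-u,\,0).$$
This mapping is obtained by adjoining a coordinate to $(u,w_1)\mapsto(u+w_1,-u)$, which is linear and monotone but not inverse strongly monotone. Let $\beta<\beta_\tau$. By Theorems 3.9(b) and 3.5, for every sufficiently small $a$ there are an admissible $T$, $\beta$-admissible parameters and a sequence generated by (1.2) that does not converge to $P_G(0)$. □

**Remark 4.4.** No rank or closed range assumption is made on $B$, and the multipliers need not be unique. The threshold is $\beta_1=1/2$ for a constant step and $\beta_2=9/17$ when the steps may vary by a factor of two. It tends to $1$ as $\tau\to\infty$.
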